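# Sharp Kernel-Independent Stability Bounds for Minimax Robust Reconstruction under Random Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimax robust reconstruction of a function in a reproducing kernel Hilbert space (RKHS) can be arbitrarily sensitive to its $N$ observations when the Gram matrix is ill-conditioned. It is shown here that noise in the observations alone makes such sensitivity rare, for every kernel and every closed convex uncertainty set of fixed shape. For i.i.d. log-concave noise, consider the probability that the reconstruction has squared norm at most $M$ and condition number at least $t$, with data perturbations measured in the Euclidean norm. Its supremum over kernels and convex sets is determined up to absolute constants: it is $\min\{1,\Gamma_N\sqrt M/t\}$, for an explicit $\Gamma_N$. At noise level $\sigma$, $\Gamma_N$ has order $N^{1/4}/\sigma$ for Gaussian noise and $N/\sigma$ for uniform noise. For Gaussian noise, the dependence on $N$ disappears if the uncertainty set covers the noise, with high probability, by a fixed relative margin. Consequences for errors in the Gram matrix and for iterative computation are derived.**

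## I. Introduction

This paper concerns the stability of scattered data approximation from approximate observations. Let $\mathcal H$ be a real RKHS with kernel $K$, let $\mathcal O=\{v_1,\dots,v_N\}$ be a set of observation points with Gram matrix $\mathbf K$, and let $f_{\mathcal O}\in\mathbb R^N$ be the vector of values of $f$ on $\mathcal O$. We allow $\mathbf K$ to be singular. Fix a nonempty closed convex set $\mathcal C\subset\mathbb R^N$ of tolerated deviations from the nominal observation vector $y$, and put

$$\hat f(y)=\arg\min\{\|f\|_{\mathcal H}: f_{\mathcal O}\in y+\mathcal C\}.\tag{1}$$

Given $M>0$, call $y$ *admissible* if the uncertainty set $\{f:\|f\|_{\mathcal H}^2\le M,\ f_{\mathcal O}\in y+\mathcal C\}$ is nonempty, and let $\mathcal D$ be the set of admissible vectors. The data are admissible whenever the uncertainty model is correct. Barton [1] proved that $\hat f(y)$ minimizes the worst-case RKHS error over the uncertainty set, provided that the values on $\mathcal O$ do not determine $f$. He named it the *minimax robust reconstruction*.

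We measure its sensitivity at $y\in\mathcal D$ by the *condition number*

$$\kappa(y)=\sup_{y'\in\mathcal D\setminus\{y\}}\frac{\|\hat f(y')-\hat f(y)\|_{\mathcal H}}{|y'-y|},\tag{2}$$

where $|\cdot|$ is the Euclidean norm. The perturbation in (2) need not be small, and it may be chosen after $y$ is seen.

For invertible $\mathbf K$ we have $\kappa\le\lambda_{\min}(\mathbf K)^{-1/2}$. This is of little use, because accurate kernels have very small eigenvalues [2]. By contrast, the smoothing spline with coefficients $(\mathbf K+\lambda\mathbf I)^{-1}y$ has Lipschitz constant at most $1/(2\sqrt\lambda)$ for every kernel. Barton considered the conjecture that (1) is as stable as smoothing. He observed that this fails at some data, and argued from two-dimensional pictures that (1) should still be insensitive on average. We prove a sharp form of that assertion.

The earlier results known to us are of three kinds. Deterministic results give continuity [3], Hölder estimates with exponent $1/2$ [4], or Lipschitz estimates whose constants depend on submatrices of the constraint matrix [5, 6]. Genericity results give good behavior outside a small set, without a bound on the constants [7, 8]. Smoothed analyses of linear systems, linear programs and the Lasso give such bounds by randomizing the matrix itself [9–11]. Recent work also treats randomly perturbed objective functions [12] and linear optimization over 0/1 polytopes [13]. In our setting the kernel, the points and the convex set are all arbitrary, and only the observed values are noisy.

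Specifically, let $Y=y_0+\xi$, where $y_0$ is any fixed vector and the coordinates of $\xi$ are i.i.d. with a log-concave density $\rho$. Let $F$ be their distribution function, put $I(p)=\rho(F^{-1}(p))$, and define

$$\Gamma_N=\left(N\int_{1/(4N)}^{1/2}\frac{I(p)^4+I(1-p)^4}{p^4}\,dp\right)^{1/4}.\tag{3}$$

We show that, up to absolute constants,

$$\sup_{\mathcal H,\mathcal O,\mathcal C,y_0}\mathbb P\{Y\in\mathcal D,\ \kappa(Y)\ge t\}\asymp\min\left\{1,\frac{\Gamma_N\sqrt M}{t}\right\}.$$

The mechanism is that, at most admissible data, the problem has the stability it would have if a ridge $\lambda$ of order $1/(M\Gamma_N^2)$ were added to $\mathbf K$. No ridge is actually added, so exact minimax optimality is retained.

The proof also has a geometric consequence. Ball [14] and Nazarov [15] showed that the largest Gaussian perimeter of a convex set has order $N^{1/4}$, and Livshyts [16] treated rotation-invariant log-concave measures. Lemmas 4 and 5 show that the order is $\Gamma_N$ for every i.i.d. log-concave product measure.

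Section II contains the theorems and their proofs. Section III treats particular noise laws and uncertainty sets, computation, and the origins of the methods. Section IV concludes.

## II. Results

Let $V(y)=\frac12\|\hat f(y)\|_{\mathcal H}^2$, with $V(y)=\infty$ if (1) is infeasible. This function is convex. It is lower semicontinuous, because each sublevel set is the sum of a compact set and $-\mathcal C$. Moreover, $\mathcal D=\{V\le M/2\}$.

We call $y\in\mathcal D$ *$\lambda$-stable* if there is a vector $h$ with $|h|\le\sqrt{M/\lambda}$ such that

$$V(y+u)\le V(y)+h^Tu+\frac{|u|^2}{2\lambda}\qquad\text{for all }|u|\le\sqrt{\lambda M}.\tag{4}$$

*Theorem 1.* There are absolute constants $c,C>0$ with the following properties. Let $\xi$ have i.i.d. coordinates with a log-concave density, let $Y=y_0+\xi$, and let $M,\lambda,t>0$.

(a) For all fixed $\mathcal H,\mathcal O,\mathcal C$ and $y_0$,

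$$\mathbb P\{Y\in\mathcal D,\ Y\text{ is not }\lambda\text{-stable}\}\le C\,\Gamma_N\sqrt{\lambda M},\tag{5}$$

$$\mathbb P\{Y\in\mathcal D,\ \kappa(Y)\ge t\}\le 2C\,\Gamma_N\sqrt M/t.\tag{6}$$

(b) For every such density and all $N,M,t$, there are $\mathcal H,\mathcal O,\mathcal C$ and $y_0$ for which the probability in (6) is at least $c\min\{1,\Gamma_N\sqrt M/t\}$. This holds even if (2) is restricted to arbitrarily small perturbations.

*Theorem 2.* Let $\xi\sim\mathcal N(0,\sigma^2\mathbf I)$, $Y=y_0+\xi$ and $0<\theta\le1$, and suppose that $\mathbb P\{y_0+(1+\theta)\xi\notin\mathcal D\}\le\delta$. Then, for every $\lambda>0$, with probability at least

$$1-14\delta-\frac{4\lambda M}{\theta\sigma^2},$$

the vector $Y$ is admissible and $\lambda$-stable, and $\kappa(Y)\le2/\sqrt\lambda$.

The hypothesis of Theorem 2 holds if $y_0=f_{\mathcal O}$ with $\|f\|_{\mathcal H}^2\le M$ and $\mathcal C$ contains $-(1+\theta)\xi$ with probability at least $1-\delta$. The proofs rest on five lemmas.

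*Lemma 1.* If $y$ is $\lambda$-stable, then $h=\nabla V(y)$, $\hat f(y)=\sum_ih_iK(\cdot,v_i)$, and

$$\|\hat f(y+u)-\hat f(y)\|_{\mathcal H}\le|u|/\sqrt\lambda\qquad\text{for all }|u|\le\sqrt{\lambda M}.\tag{7}$$

In particular, $\kappa(y)\le2/\sqrt\lambda$.

*Proof.* By (4), $V$ is finite near $y$ and its only subgradient at $y$ is $h$. Hence, for $f\in\mathcal H$ and $x\in\mathcal C$,

$$\tfrac12\|f\|_{\mathcal H}^2\ge V(f_{\mathcal O}-x)\ge V(y)+h^T(f_{\mathcal O}-x-y),$$

with equality at $f=\hat f(y)$, $x=\hat f(y)_{\mathcal O}-y$. This pair therefore minimizes $\frac12\|f\|_{\mathcal H}^2-h^Tf_{\mathcal O}+h^Tx$ on $\mathcal H\times\mathcal C$. Minimizing over $f$ gives the formula for $\hat f(y)$. It also shows that the expression exceeds its minimum by at least $\frac12\|f-\hat f(y)\|_{\mathcal H}^2$. Evaluating at the pair belonging to $y+u$ gives

$$\tfrac12\|\hat f(y+u)-\hat f(y)\|_{\mathcal H}^2\le V(y+u)-V(y)-h^Tu,$$

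and (7) follows from (4). For larger perturbations within $\mathcal D$, the numerator in (2) is at most $2\sqrt M$. ∎

Replacing $V(y)$ by $V(\sqrt{\lambda M}\,y)/M$ reduces (4) to the case $\lambda=M=1$. We call this the *normalized* case, and there we say simply "stable." Let $\mathcal B$ be the closed unit ball, and define

$$S(z)=\sup_{|u|\le2}\left\{V(z+u)-\tfrac12|u|^2\right\}.\tag{8}$$

The function $S$ is nonnegative, convex and lower semicontinuous.

*Lemma 2.* In the normalized case, suppose that $z+2\mathcal B\subset\operatorname{int}\mathcal D$. Then $S(z)\le1/2$, and there is $u\in\partial S(z)$ such that $|u|\le1$ and $z+u$ is stable.

*Proof.* On $z+2\mathcal B$, the function $V$ is continuous with values in $[0,1/2]$. Thus $S(z)\le1/2$, and the supremum in (8) is attained at some $u$. Comparison with $0$ gives $|u|\le1$. Comparison with $u+w$, for $|w|\le1$, gives

$$V(z+u+w)\le V(z+u)+u^Tw+\tfrac12|w|^2.$$

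So $z+u$ is stable and $\nabla V(z+u)=u$. Finally, for every $z'$,

$$S(z')\ge V(z'+u)-\tfrac12|u|^2\ge S(z)+u^T(z'-z).\qquad∎$$

The upper bound in Theorem 1 uses only one property of the noise. Call an absolutely continuous random vector $Y$ *$\Gamma$-regular* if there are measurable weights $\tau_i:\mathbb R^N\to[1/2,2]$ such that

$$\mathbb E\sum_{i=1}^N\tau_i(Y)\,\partial_{ii}\varphi(Y)\le\Gamma^2\sup|\varphi|+\Gamma\sup|\nabla\varphi|\tag{9}$$

for every bounded $\varphi$ with bounded Lipschitz gradient. The second derivatives exist almost everywhere. The property is invariant under translation, and if $Y$ is $\Gamma$-regular then $Y/r$ is $r\Gamma$-regular.

We will need two facts about the function $I$. It is concave [17], since $I'=(\log\rho)'\circ F^{-1}$. Being also nonnegative, it satisfies

$$I(p')\ge I(p)\min\left\{\frac{p'}p,\frac{1-p'}{1-p}\right\}.\tag{10}$$

In particular, $H(p)=I(p)/p$ is nonincreasing. Put $p_0=1/(4N)$. By (10), $H\ge H(p_0)/4$ on $[p_0,2p_0]$. Therefore

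$$H(p)\le6\gamma\le6\Gamma_N\quad\text{for }p\ge p_0,\qquad\text{where }\gamma^4=N\int_{p_0}^{1/2}H(p)^4\,dp.\tag{11}$$

The same holds for the upper tail, by reflection.

*Lemma 3.* The vector $Y$ of Theorem 1 is $24\Gamma_N$-regular.

*Proof.* Take $y_0=0$. Choose $p_1=2^{-k_1}\in[p_0,2p_0)$, and place knots at the quantiles of orders $2^{-k}$ and $1-2^{-k}$ for $1\le k\le k_1$. Let $A$ be the interval between the two extreme knots.

Define $a=\rho$ outside $A$. Between consecutive knots, let $a$ be the cubic that agrees with $\rho$ at both knots and has zero slope there. By (10), $\rho$ varies by at most a factor of two between consecutive knots. Hence $\tau=a/\rho$ lies in $[1/2,2]$, where we set $\tau=1$ outside $A$.

If $x$ lies in a knot interval of length $L$, that interval has probability at least $\frac12\min\{F(x),1-F(x)\}$ and at most $2L\rho(x)$. Thus

$$\frac{|a''(x)|}{\rho(x)}\le\frac6{L^2}\le96\left(\frac{\rho(x)}{\min\{F(x),1-F(x)\}}\right)^2.$$

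The function $\zeta=\mathbf 1_Aa''/\rho$ therefore satisfies $N\,\mathbb E\zeta(\xi_1)^2\le96^2\Gamma_N^4$. Also $\mathbb E\zeta(\xi_1)=0$, since the slope of $a$ within $A$ vanishes at both ends.

In one variable, integration by parts gives

$$\int\varphi''a\,dx=\int\varphi\,\zeta\rho\,dx-\int_{\mathbb R\setminus A}\varphi'\,d\rho.$$

By unimodality and (10), the variation of $\rho$ on the lower tail is at most $4I(p_1)$. By (11), this is at most $12\Gamma_N/N$, and the upper tail obeys the same bound. Applying the identity in each coordinate yields

$$\mathbb E\sum_i\tau(\xi_i)\partial_{ii}\varphi(\xi)\le\sup|\varphi|\cdot\mathbb E\Big|\sum_i\zeta(\xi_i)\Big|+24\Gamma_N\sup|\nabla\varphi|.$$

By independence and the Cauchy–Schwarz inequality, the last expectation is at most $96\Gamma_N^2$. ∎

*Lemma 4.* Let $Y$ be $\Gamma$-regular. For every closed convex set $\mathcal K$ and every $r>0$,

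$$\mathbb P\{0<\operatorname{dist}(Y,\mathcal K)\le r\}\le8\Gamma r.\tag{12}$$

For every convex $W:\mathbb R^N\to\mathbb R$ and all $\alpha<\beta$,

$$\mathbb E\big[|\nabla W(Y)|\,\mathbf 1\{\alpha<W(Y)<\beta\}\big]\le8\Gamma(\beta-\alpha).\tag{13}$$

*Proof.* We may assume that $\mathcal K\ne\varnothing$ and $r\le2/\Gamma$. Let $d=\operatorname{dist}(\cdot,\mathcal K)$. Let $\psi(0)=0$, and let $\psi'$ rise linearly from $0$ to $1$ on $[0,r]$, fall linearly to $0$ on $[r,r+2/\Gamma]$, and vanish afterward.

The function $\varphi=\psi(d)$ has a Lipschitz gradient, with $|\varphi|\le2/\Gamma$ and $|\nabla\varphi|\le1$. Its Hessian vanishes almost everywhere on $\mathcal K$. Outside $\mathcal K$ we have $|\nabla d|=1$, and convexity gives $\partial_{ii}\varphi\ge\psi''(d)(\partial_id)^2$. Hence (9) implies

$$\frac1{2r}\mathbb P\{0<d(Y)\le r\}-\Gamma\le3\Gamma,$$

which is (12).

Now apply (12) to $\mathcal K_s=\{W\le s\}$ and integrate over $s\in(\alpha,\beta)$. If $W$ is differentiable at $y$, the values $s$ with $0<\operatorname{dist}(y,\mathcal K_s)\le r$ form an interval with right endpoint $W(y)$ and length $r|\nabla W(y)|+o(r)$. Dividing by $r$ and applying Fatou's lemma as $r\to0$ proves (13). ∎

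*Lemma 5.* There is an absolute constant $c>0$ such that, for the noise of Theorem 1 and every $r>0$, some nonempty closed convex set $\mathcal K$ satisfies

$$\mathbb P\{0<\operatorname{dist}(\xi,\mathcal K)\le r\}\ge c\min\{1,\Gamma_Nr\}.$$

*Proof.* After a reflection, we may assume $\gamma^4\ge\Gamma_N^4/2$. By monotonicity in $r$, we may also assume $r\le1/(24\gamma)$. We construct $\mathcal K$ at random.

*Step 1: random convex functions.* Let $q=F^{-1}$, so that $q'(p)=1/(pH(p))$. For $p\in[p_0,1/2]$, monotonicity of $H$ and (10) give

$$q(p)-q(w)\le\frac{\log(p/w)}{H(p)}\quad(w<p),\qquad q(p)-q(w)\ge\frac1{4H(p)}\ge r\quad(w\le p/2).\tag{14}$$

Define the hinge $\ell_p(x)=\frac14H(p)(q(p)-x)_+$ and the measure $m(dp)=\gamma^{-2}H(p)^2\,dp/p$ on $[p_0,1/2]$. Let $\omega$ be a Poisson process of pairs $(i,p)$, independent of $\xi$, with intensity $m$ for each $i=1,\dots,N$. Put

$$\Psi_\omega(x)=\sum_{(i,p)\in\omega}\ell_p(x_i),\qquad\Lambda(x)=\log\mathbb E_\omega e^{\Psi_\omega(x)}=\sum_i\int\big(e^{\ell_p(x_i)}-1\big)\,m(dp).$$

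Each $\Psi_\omega$ is convex and nonincreasing in every coordinate.

*Step 2: moment estimates.* By (14), the $i$th term of $\Lambda(x)$ lies between $0$ and $G(F(x_i))$, where

$$G(w)=\int_{p>w}(p/w)^{1/4}\,m(dp)=\gamma^{-2}\int_1^\infty s^{-3/4}\,\big(H^2\mathbf 1_{[p_0,1/2]}\big)(sw)\,ds.$$

Minkowski's inequality gives $\|G\|_{L^2(0,1)}\le N^{-1/2}\int_1^\infty s^{-5/4}ds=4N^{-1/2}$. Hence $\operatorname{Var}\Lambda(\xi)\le16$.

Call $(i,p)\in\omega$ *active* at $x$ if $F(x_i)\le p/2$. Let $Q(\omega,x)$ be the sum of $H(p)^2$ over the active pairs. At $x=\xi$, the Poisson moment formulas and (11) give

$$\mathbb EQ=\gamma^2/2,\qquad\mathbb E\operatorname{Var}(Q\mid\xi)\le18\gamma^4,\qquad\operatorname{Var}\mathbb E(Q\mid\xi)\le N(36\gamma^2)^2\|G\|_{L^2}^2\le144^2\gamma^4.$$

Write $\bar\Lambda=\mathbb E\Lambda(\xi)$. By the Paley–Zygmund and Chebyshev inequalities, there are absolute constants $c_0,L_0>0$ such that

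$$\mathbb P\{Q(\omega,\xi)\ge\gamma^2/4,\ |\Lambda(\xi)-\bar\Lambda|\le L_0\}\ge c_0.\tag{15}$$

*Step 3: the convex set.* Take a second Poisson process, independent of $\xi$, whose points are pairs $(\omega,b)$ with $b\in\mathbb R$. Its intensity is the law of $\omega$ times $e^{b-\bar\Lambda}db$. Let

$$\mathcal K=\{x:\Psi_\omega(x)\le b\text{ for all points }(\omega,b)\}.$$

For fixed $x$, the number of violated constraints is Poisson with mean $e^{\Lambda(x)-\bar\Lambda}$. Condition on there being exactly one. Its excess $\Psi_\omega(x)-b$ is then standard exponential and independent of its $\omega$. That $\omega$ is a Poisson process with intensities $e^{\ell_p(x_i)}m(dp)\ge m(dp)$. Thus $Q(\omega,x)$ is stochastically at least as large as under the original law.

Let $g_i$ be the sum of $H(p)$ over the active pairs $(i,p)$ of this $\omega$, so that $|g|^2\ge Q$. If $Q>0$, move from $x$ to $x'=x+rg/|g|$. No hinge increases, so all other constraints remain satisfied. By (14), each active hinge stays in its linear range. Hence $\Psi_\omega$ decreases by at least $r\sqrt Q/4$. If the excess is at most this amount, then $x'\in\mathcal K$ while $x\notin\mathcal K$.

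Combining this with (15) gives

$$\mathbb E_{\mathcal K}\,\mathbb P\{0<\operatorname{dist}(\xi,\mathcal K)\le r\}\ge c_0\exp(-L_0-e^{L_0})\,(1-e^{-r\gamma/8}).$$

The right side is at least an absolute multiple of $\Gamma_Nr$, so some realization of $\mathcal K$ has the required property. ∎

*Proof of Theorem 1.* For part (a), we show that every $\Gamma$-regular $Y$ satisfies

$$\mathbb P\{Y\in\mathcal D,\ Y\text{ is not }\lambda\text{-stable}\}\le81\,\Gamma\sqrt{\lambda M}.\tag{16}$$

Lemma 3 then gives (5), and Lemma 1 gives (6) on letting $\lambda\downarrow4/t^2$. By scaling, it suffices to prove (16) in the normalized case. We may also assume $\Gamma\le1$.

Let $\mathcal D_0=\{y:y+4\mathcal B\subset\mathcal D\}$. If $\mathcal D\ne\mathbb R^N$, the signed distance to $\mathcal D$ is convex and has unit gradient almost everywhere. So (13) gives

$$\mathbb P\{Y\in\mathcal D\setminus\mathcal D_0\}\le32\Gamma.\tag{17}$$

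It remains to bound the probability of the set $\mathcal E$ of unstable points of $\mathcal D_0$. Assume $\mathcal D_0\ne\varnothing$, so that $S$ is finite somewhere, and form its Moreau envelope

$$W(y)=\min_z\{S(z)+\tfrac12|y-z|^2\}.$$

The unique minimizer $z(y)$ is characterized by $y-z(y)\in\partial S(z(y))$. The function $W$ is convex, and its gradient $\nabla W(y)=y-z(y)$ is 1-Lipschitz. Also $|\nabla W|^2\le2W$ and $W\le S$.

Let $y\in\mathcal E$ and $z=z(y)$. Then $W(y)\le S(y)\le1/2$, so $|y-z|\le1$ and Lemma 2 applies at $z$. It provides $u\in\partial S(z)$ with $z+u$ stable. Since $y$ is unstable, the vector $e=z+u-y$ is nonzero. Since $\partial S(z)$ is convex, $z(y+se)=z$ for $0\le s\le1$. Consequently $\nabla^2W(y)e=e$ whenever this Hessian exists. The Hessian is positive semidefinite, so

$$\operatorname{tr}\nabla^2W\ge1\quad\text{almost everywhere on }\mathcal E.$$

Now let $\psi(0)=0$, let $\psi'=1$ on $[0,1/2]$, and let $\psi'(s)=2(1-s)_+$ for $s\ge1/2$. The function $\varphi=\psi(W)$ has a Lipschitz gradient, with $|\varphi|\le3/4$ and $|\nabla\varphi|\le1$. Almost everywhere,

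$$\sum_i\tau_i\partial_{ii}\varphi=\psi'(W)\sum_i\tau_i\partial_{ii}W+\psi''(W)\sum_i\tau_i(\partial_iW)^2\ge\tfrac12\mathbf 1_{\mathcal E}-4\sqrt2\,|\nabla W|\,\mathbf 1\{\tfrac12<W<1\}.$$

Taking expectations and using (9) and (13), we obtain

$$\tfrac12\mathbb P\{Y\in\mathcal E\}\le\tfrac34\Gamma^2+\Gamma+16\sqrt2\,\Gamma.$$

Thus $\mathbb P\{Y\in\mathcal E\}\le49\Gamma$. Adding (17) proves (16).

For part (b), take $\mathcal K$ from Lemma 5 with $r=\sqrt M/t$, and put $\mathcal C=-\mathcal K$ and $y_0=0$. Use the kernel $t^{-2}(1-|v-v'|)_+$ on $\mathbb R$ with $\mathcal O=\{1,\dots,N\}$, so that $\mathbf K=t^{-2}\mathbf I$. If $P$ denotes Euclidean projection onto $\mathcal K$, then $\hat f(y)$ is the minimum-norm interpolant of $y-Py$. Hence $\mathcal D=\{y:\operatorname{dist}(y,\mathcal K)\le r\}$. For $y\in\mathcal D\setminus\mathcal K$, the quotient in (2) equals $t$ along the whole segment from $y$ to $Py$. Lemma 5 completes the proof. ∎

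*Proof of Theorem 2.* Translate so that $y_0=0$, and pass to the normalized case. We may assume $\theta\sigma^2\ge4$, since otherwise the bound is trivial. Let $\mathcal D_1=\{z:z+2\mathcal B\subset\operatorname{int}\mathcal D\}$.

If $x\notin\mathcal D_1$, there is a unit vector $e$ such that $\mathcal D\subset\{y:e^Ty\le e^Tx+2\}$. Adding to $x$ a white Gaussian vector of coordinate variance at least $4$ therefore produces a point outside $\mathcal D$ with probability greater than $1/7$. For $s\in\{1,1+\theta/2\}$, the law of $(1+\theta)\xi$ is obtained by adding such an independent vector to $s\xi$. Hence $\mathbb P\{s\xi\notin\mathcal D_1\}\le7\delta$.

Let $\mathcal Z$ consist of the points $z$ at which $S$ is differentiable and for which both $z$ and $(1+\theta/2)z$ lie in $\mathcal D_1$. Then $\mathbb P\{\xi\in\mathcal Z\}\ge1-14\delta$. For $z\in\mathcal Z$, Lemma 2 shows that $Tz=z+\nabla S(z)$ is stable and that $|\nabla S(z)|\le1$. By convexity,

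$$\tfrac\theta2\,z^T\nabla S(z)\le S\big((1+\tfrac\theta2)z\big)-S(z)\le\tfrac12.$$

Therefore $|Tz|^2-|z|^2\le3/\theta$.

Monotonicity of $\nabla S$ gives $|Tz-Tz'|\ge|z-z'|$, so $T$ does not decrease Lebesgue measure. If $g_\sigma$ is the density of $\xi$, then

$$\mathbb P\{\xi\text{ is stable}\}\ge\int_{T(\mathcal Z)}g_\sigma\ge\int_{\mathcal Z}g_\sigma(Tz)\,dz\ge e^{-3/(2\theta\sigma^2)}\,\mathbb P\{\xi\in\mathcal Z\}\ge1-14\delta-\frac3{2\theta\sigma^2}.$$

Undoing the normalization and applying Lemma 1 finishes the proof. ∎

## III. Discussion

Evaluating (3) gives the following orders for $N\ge2$ and noise of scale $\sigma$. In the last three rows, the implied constants depend on $\alpha$.

| Density of each coordinate | Order of $\sigma\Gamma_N$ |
|---|---|
| Gaussian, Laplace or logistic | $N^{1/4}$ |
| Uniform | $N$ |
| $\propto(\sigma^2-x^2)_+^\alpha$, $0<\alpha<3$ | $N^{1/(1+\alpha)}$ |
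| $\propto(\sigma^2-x^2)_+^3$ | $(N\log N)^{1/4}$ |
| $\propto(\sigma^2-x^2)_+^\alpha$, $\alpha>3$ | $N^{1/4}$ |

Thus bounded noise can stabilize the reconstruction as well as Gaussian noise does, if its density vanishes fast enough at the endpoints.

The bound (16) also covers dependent noise. Gaussian integration by parts shows that $\mathcal N(0,\Sigma)$, with $\Sigma$ invertible, satisfies (9) with $\tau_i=1$ and $\Gamma=(2\operatorname{tr}\Sigma^{-2})^{1/4}$. For another example, let $\xi=\sqrt s\,\xi'$, where $\xi'$ is standard Gaussian and $s$ is independent and uniform on $[0,\sigma^2]$. The heat equation gives

$$\mathbb E\operatorname{tr}\nabla^2\varphi(\xi)=\frac2{\sigma^2}\big(\mathbb E\varphi(\sigma\xi')-\varphi(0)\big),$$

so (9) holds with $\Gamma=2/\sigma$. A random noise level therefore removes $N$ from the bound, with no margin assumption.

We turn to the three observation models of [1], namely the balls $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of radius $\Delta$ in the $1$-, $2$- and $\infty$-norms. Suppose that a function with $\|f\|_{\mathcal H}^2\le M$ is observed in white Gaussian noise. By standard tail bounds, Theorem 2 applies once $\Delta/((1+\theta)\sigma)$ is at least the following:

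$\mathcal C_1$: $\ N\sqrt{2/\pi}+\sqrt{2N\log(1/\delta)}$.

$\mathcal C_2$: $\ \sqrt N+\sqrt{2\log(1/\delta)}$.

$\mathcal C_3$: $\ \sqrt{2\log(2N/\delta)}$.

In each case, for every kernel and every set of points,

$$\kappa(Y)\le\frac4\sigma\sqrt{\frac M{\theta\delta}}\qquad\text{with probability at least }1-15\delta.$$

Without a margin assumption, the factor $N^{1/4}$ already occurs for the box $\mathcal C_3$.

*Proposition 1.* Let $N=2n$, $M=101$ and $\xi\sim\mathcal N(0,\mathbf I)$. There are $\mathcal H,\mathcal O,y_0$ and $\Delta$ such that, for $\mathcal C=\mathcal C_3$, we have $\mathbb P\{Y\in\mathcal D,\ \kappa(Y)\ge N^{1/4}/2\}\ge1/4$.

*Proof.* Let $f=(s,x,u)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, where $\sum_jx_j=0$, with squared norm $s^2+\eta|x|^2+|u|^2$. Put $t=n^{1/4}$ and observe the $2n$ functionals $s/\sqrt n+x_j\pm u_j/t$. These are point evaluations for a linear kernel. An unobserved coordinate may be appended without changing the argument.

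Set every coordinate of $y_0$ equal to $\Delta+b$. The lower constraints in (1) become

$$s/\sqrt n+x_j\pm u_j/t\ge b+\xi_j^\pm.\tag{18}$$

Choose $b$ so that $Z=n^{-1/2}\sum_j(b+\max\{\xi_j^+,\xi_j^-\})$ has mean $6$. Its variance is at most $1$. Put $d_j=(\xi_j^+-\xi_j^-)/2$. The event that $2<Z<10$ and some $|d_j|<1/(2n)$ has probability at least $1-e^{-0.43}-1/16>1/4$. Restrict to a bounded open part of this event that still has probability greater than $1/4$.

The constraints (18) can be met with $s=Z$, $u=0$ and bounded $x$. For small $\eta$, their minimum-norm solution therefore has squared norm at most $101$. For large $\Delta$ it also meets the upper constraints, so it equals $\hat f(Y)$.

Let $h_j^\pm\ge0$ be its multipliers, and put $w_j=h_j^++h_j^-$. The optimality conditions give

$$w_j=s/\sqrt n+\eta x_j,\qquad u_j=(h_j^+-h_j^-)/t.$$

Summing (18) over $j$, with the sign of the larger noise value, gives $s(1+t^{-2})\ge Z$. Hence $s>1$. Since $|\eta x_j|\le\sqrt{101\eta}$, we have $w_j/t^2\ge1/(2n)$ for small $\eta$.

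If one of $h_j^\pm$ vanishes, the other constraint of the pair is tight, and (18) forces $|d_j|\ge w_j/t^2$. So when $|d_j|<1/(2n)$, both constraints are tight and $u_j=td_j$. This persists under small changes in the data. Thus $\kappa(Y)\ge t/\sqrt2\ge N^{1/4}/2$. ∎

### A. *Errors in the Gram Matrix and Computation*

Up to a translation, the convex conjugate of $V$ is the dual objective

$$\mathcal L(g)=\sup_{y'}\{g^T(y'-y)-V(y')\}=\tfrac12g^T\mathbf Kg-g^Ty-\inf_{x\in\mathcal C}g^Tx.$$

Let $y$ be $\lambda$-stable, let $h$ be its coefficient vector from Lemma 1, and put $R=\sqrt{M/\lambda}$. Then $\mathcal L(h)=-V(y)$. Taking $y'=y+\lambda(g-h)$ and using (4) gives

$$\mathcal L(g)\ge\mathcal L(h)+\tfrac\lambda2|g-h|^2\qquad\text{for }|g-h|\le R.\tag{19}$$

This is the growth that a ridge $\lambda\mathbf I$ would guarantee, and it holds on a ball containing the origin.

*Corollary 1.* Let $y$ be $\lambda$-stable.

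(a) Replace $y$ by $y+u$ and $\mathbf K$ by a positive semidefinite matrix $\mathbf K+\mathbf E$, where $\varepsilon=|u|+R\|\mathbf E\|\le\sqrt{\lambda M}/4$. Then the perturbed dual objective has a minimizer, and every minimizer $h'$ satisfies

$$|h'-h|\le\frac{3\varepsilon}\lambda,\qquad\Big\|\sum_ih_i'K(\cdot,v_i)-\hat f(y)\Big\|_{\mathcal H}\le\frac{3\varepsilon}{\sqrt\lambda}.$$

(b) If $\mathbf K\ne0$, a vector within $2^{-j}R$ of $h$ can be computed in $j\lceil4\sqrt{\|\mathbf K\|/\lambda}\rceil$ steps. Each step uses one multiplication by $\mathbf K$ and one Euclidean projection onto $\mathcal C$.

*Proof.* (a) We have $\|\mathbf E\|\le\lambda/4$. By (19), at distance $s\le R$ from $h$ the perturbed objective exceeds its value at $h$ by at least $\frac38\lambda s^2-\varepsilon s$. Convexity and lower semicontinuity give existence and the first bound. Monotonicity of the subdifferential of the last term of $\mathcal L$ then gives

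$$(h'-h)^T\mathbf K(h'-h)\le(h'-h)^T(u-\mathbf Eh')\le6\varepsilon^2/\lambda,$$

since $|h'|\le2R$.

(b) Starting from $g_0$, the accelerated proximal gradient method [18] satisfies

$$\mathcal L(g_k)-\mathcal L(h)\le\frac{2\|\mathbf K\|\,|g_0-h|^2}{(k+1)^2}.$$

Its proximal step reduces to a projection onto $\mathcal C$. If $|g_0-h|\le R$ and $k\ge4\sqrt{\|\mathbf K\|/\lambda}$, then (19) and convexity imply $|g_k-h|\le|g_0-h|/2$. Start at the origin and run $j$ such rounds. ∎

Hence, outside the exceptional events of Theorems 1 and 2, the reconstruction from admissible data can be computed at a geometric rate without inverting $\mathbf K$. The rate does not involve the smallest eigenvalue of $\mathbf K$.

### B. *Connections with Other Approaches*

Several of the tools above come from elsewhere. The function $W$ is a localized Lasry–Lions regularization [20], and a similar rounding of convex bodies underlies the qualitative results of [8]. The volume comparison in Theorem 2 is the sliding-paraboloid argument of elliptic regularity theory [21]. Bounding the average Laplacian of a convex function by integration by parts is familiar in online learning [22]. Lemma 5 adapts Nazarov's random intersection of half-spaces [15], with hinge functions in place of linear ones. Restarting an accelerated method under quadratic growth is standard [19].

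## IV. Conclusion

For i.i.d. log-concave noise, we have determined how often minimax robust reconstruction from admissible data can be ill-conditioned, up to absolute constants. The answer depends on the noise law and on $N$ only through (3), and the upper bound holds for every Gram matrix and every closed convex set. For Gaussian noise with a fixed relative margin, the reconstruction typically obeys the stability bounds of smoothing with a ridge of order $\sigma^2/M$. This gives a precise form to the stability on average anticipated in [1].

The lower bound in Theorem 1 ranges over all convex sets, so particular sets may admit better estimates. Finding the exact tail for $\mathcal C_1$ and $\mathcal C_3$ remains open here, as does the sharp bound for general log-concave noise with dependent coordinates.
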